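\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,tcolorbox,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtcolorbox{resbox}{colback=white,boxrule=1pt}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Prim}{Prim}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\dom}{dom}

\title{Persistence Goes Sublinear:\\ Topological Networks of Order $\widetilde O(n^{2/3})$ Identify Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

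\begin{document}
\maketitle

\begin{abstract}
Persistent homology (PH) is added to graph neural networks to overcome the limits of the Weisfeiler--Lehman (WL) hierarchy, which needs order $\Omega(n)$ to tell all $n$-vertex graphs apart. Known separations concern special families and leave open whether topology improves this worst case. We prove that it does, by a polynomial factor. Every $n$-vertex graph is identified by a network of order $O(n^{2/3}\log^{4/3}n)$ that combines message passing with forward--backward persistence of $2$-dimensional complexes over prime fields. For bounded degree, order $O(\sqrt n\log^{3/2}n)$ suffices. The proof shows that one bar per prime decides whether a partial symmetry extends to a global one. It rests on a rounding theorem for cosets in $p$-groups and on local retractions of permutation groups onto solvable subgroups. The same bounds hold for the invertible-map test and for cohomological WL, so neither admits a linear lower bound of Cai--F\"urer--Immerman type.
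\end{abstract}

\section{Introduction}

The expressive power of graph neural networks (GNNs) is usually measured against the Weisfeiler--Lehman (WL) hierarchy \cite{Xu,Morris}. A network of \emph{order} $k$ keeps a feature for each $k$-tuple of vertices. Cai, F\"urer and Immerman \cite{CFI} proved that message passing needs order $\Omega(n)$ to distinguish all $n$-vertex graphs, even for colored graphs of degree three. Persistent homology (PH) supplies global information that message passing misses \cite{Horn,Immonen,Eitan}. Ji, Roy and Garg \cite{JRG} recently obtained still finer descriptors by following inclusions with contractions.

However, such results compare descriptors on particular pairs of graphs, or show that PH can match a given WL level \cite{BR}. They do not say whether topology helps on the graphs that are hardest \emph{for it}. Can a topological network identify every graph at order $o(n)$, or does the linear barrier return on new examples?

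The question has a counterpart in finite model theory. Ranks modulo $2$ distinguish the graphs of \cite{CFI} at bounded order \cite{DGHL}. This led to the invertible-map test \cite{DH}, and later to cohomological WL \cite{OC}. Neither is complete at any fixed order \cite{Lichter,DGL,Gk}. Dawar, Gr\"adel and Lichter \cite{DGL} contrast their sublogarithmic lower bound with the linear bound for WL, and ask whether it can be strengthened.

In this work, we show that the linear barrier disappears. Networks of order $O(n^{2/3}\log^{4/3}n)$ identify every graph once they may compute persistence over several prime fields. The mechanism is a complex with one loop for each small partial map between two graphs. We contract the loops of the maps that have been ruled out,and ask whether the first bar survives. Our main technical result says that, in the situations where we use it, survival at every prime certifies a global extension.

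We differ from earlier work in three respects. (1) We know of no previous $o(n)$ bound on all graphs for topological networks or for either algebraic test. The WL bound of $3n/20+o(n)$ \cite{SS} is linear, as it must be. (2) Linear algebra was known to handle abelian symmetries \cite{AGGP,OC}, and, using higher levels of an affine relaxation, the dihedral group of order eight \cite{BHZ}. We treat arbitrary permutation groups, at a cost nearly linear in the size of the color classes. This dependence is what yields a power saving. (3) Babai's algorithm \cite{Babai16} is far faster than ours, but it makes arbitrary choices and computes with generators of groups. Our procedure is permutation equivariant at every step, and groups occur only in its analysis.

Figure~\ref{fig:overview} lists the results. All proofs are in the Appendix.

\begin{figure}[t]
\centering\small
\begin{tabular}{lll}
\toprule
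Section~\ref{sec:main} & Order $\widetilde O(n^{2/3})$ for all graphs, $\widetilde O(\sqrt{dn})$ for degree $d$ & Theorem~\ref{thm:main}\\
 & Order $O(s\log^2 s)$ for color classes of size $s$ & Theorem~\ref{thm:classes}\\
Section~\ref{sec:ext} & One bar per prime decides extendability & Proposition~\ref{prop:complex}, Theorem~\ref{thm:ext}\\
 & Rounding in $p$-groups; solvable retracts & Theorem~\ref{thm:round}, Proposition~\ref{prop:retract}\\
Section~\ref{sec:alg} & An equivariant isomorphism test & Algorithm~\ref{alg}\\
Section~\ref{sec:tests} & Sublinear bounds for algebraic isomorphism tests & Theorem~\ref{thm:tests}\\
\bottomrule
\end{tabular}
\caption{The results and where they are stated.}\label{fig:overview}
\end{figure}

\section{Background and Preliminaries}

Graphs are finite and simple, and may have vertex colors. A \textbf{color class} is the set of vertices of one color. Logarithms have base $2$. Permutations act on the left. A subgroup is \textbf{subnormal} if it is joined to the whole group by a chain of subgroups, each normal in the next.

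A \textbf{filtration function} on a simplicial complex assigns to each simplex a positive number at least as large as those of its faces. We use the following descriptor of \cite{JRG}, with any prime field in place of $\F_2$.

\begin{definition}[Forward--backward persistence]
Let $f,g$ be filtration functions on a complex $\cK$. Include the sublevel set $\{f\le t\}$ at time $t$. Then contract $\{g\le t\}$ to a point at time $\max f+t$. The \textbf{$(f,g)$-FB diagram} over $\F_p$ is the barcode of $H_1(-;\F_p)$ along this sequence.
\end{definition}

As is customary when studying expressivity, we allow arbitrary update functions and any finite depth.

\begin{definition}[Topological network]\label{def:net}
A network of \textbf{order} $k$ keeps a feature $h(\bar v)$ for each tuple of at most $k$ vertices. Initially $h(\bar v)$ records the colors, equalities and adjacencies in $\bar v$. There are two kinds of layers.
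\begin{itemize}
\item A \textbf{message-passing layer} updates $h(\bar v)$ from the features of the tuples formed from entries of $\bar v$ and, if $|\bar v|<k$, from the multiset of all $h(\bar v w)$.
\item A \textbf{persistence layer} has a prime $p$, an integer $r$, and a finite set of labels $\lambda$ with arities $m_\lambda\le(k-r)/3$. For each $r$-tuple $\bar v$ it builds a complex of dimension at most $2$ with two filtration functions. The vertices of the complex are labeled tuples $(\lambda,\bar u)$ with $|\bar u|=m_\lambda$. A fixed function of $\lambda_1,\lambda_2,\lambda_3$ and $h(\bar v\bar u_1\bar u_2\bar u_3)$ says whether three such vertices, possibly repeated, span a simplex, and gives its two filtration values. The FB diagram over $\F_p$ is appended to $h(\bar v)$.
\end{itemize}
The output is the final feature of the empty tuple. The network \textbf{identifies} $Y$ if it outputs $1$ exactly on the graphs isomorphic to $Y$.
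\end{definition}

Both layers are permutation equivariant. Message passing alone has the distinguishing power of $k$-variable counting logic, or $(k-1)$-dimensional WL in the convention of \cite{CFI}. In particular it can count and quantify over vertices.

\begin{remark}\label{rmk:param}
A network of order $k$ can be run once for each tuple of $r$ parameter vertices, at order $k+r$, by prefixing the parameters to every tuple. The run can use colors and edges defined by earlier features. It can also be confined to a vertex set defined by features, by ignoring all tuples that leave the set.
\end{remark}

\section{Persistence Goes Sublinear}\label{sec:main}

We begin with the main result.

\begin{resbox}
\begin{theorem}\label{thm:main}
Every graph with $n\ge2$ vertices is identified by a topological network of order
\[O(n^{2/3}\log^{4/3}n).\]
If its maximum degree is at most $d\ge1$, then order $O(\sqrt{dn}\,\log^{3/2}n)$ suffices.
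\end{theorem}
\end{resbox}

Without persistence layers, order $\Omega(n)$ is necessary already for $d=3$ \cite{CFI}. Running the networks for all target graphs one after another gives universality.

\begin{corollary}
Every isomorphism-invariant function on uncolored $n$-vertex graphs is computed by a topological network of order $O(n^{2/3}\log^{4/3}n)$.
\end{corollary}

The theorem balances two costs. The first is the cost of handling color classes of a given size.

\begin{theorem}\label{thm:classes}
A graph whose color classes have size at most $s\ge2$ is identified by a topological network of order $O(s\log^2s)$ that uses only primes $p\le s$.
\end{theorem}

The second is the cost of making the classes small. To \textbf{individualize} a set of vertices is to give each its own color. A \textbf{flip} of a colored graph complements the edges between some pairs of color classes, where the two classes may coincide.

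\begin{proposition}\label{prop:split}
Let $Y$ have $n$ vertices and let $t\ge1$ be an integer. There is a set $Z$ of at most $(n\log n)/t$ vertices with the following properties. Individualize $Z$ and recolor the vertices by $2$-dimensional WL. Then:
\begin{enumerate}
\item[(a)] in some flip of $Y$, each component has at most $2t^2$ vertices of each color;
\item[(b)] if $Y$ has maximum degree at most $d\ge1$, each component of $Y$ has at most $2dt$ vertices of each color.
\end{enumerate}
\end{proposition}

This is a variant of Zemlyachenko's valence reduction \cite{ZKT}; related reductions are used in \cite{SS}. The total order is $O((n\log n)/t+t^2\log^2n)$, and we take $t$ near $(n/\log n)^{1/3}$.

\section{Contractions Detect Extensions}\label{sec:ext}

Fix two colored sets $V,V'$ whose corresponding classes have equal size, at most $s\ge2$. All maps preserve colors. A \textbf{pair} is the union of two classes of $V$, possibly equal. For a set $\Sigma$ of bijections $V\to V'$, write $\Sigma|_e$ for its set of restrictions to $e$. The size $|\alpha|$ of a partial map is the size of its domain. Put
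\[D=\lceil 9s\log^2s\rceil,\qquad \ell=D+2s.\]

Suppose we know $\Sigma|_e$ for every pair $e$. We want to decide whether a map $x$, defined on a union of classes, extends to a member of $\Sigma$.

\begin{definition}\label{def:system}
A partial map $\alpha$ is \textbf{allowed} if it agrees with $x$ wherever both are defined and, for each pair $e$, its restriction to $e$ extends to a member of $\Sigma|_e$. The system $E(\Sigma,x)$ has an unknown $\mu(\alpha)$ for each partial map with $|\alpha|\le\ell$, and the equations
\begin{gather}
\mu(\emptyset)=1,\qquad \mu(\alpha)=0\quad\text{if $\alpha$ is not allowed},\nonumber\\
\mu(\alpha)=\sum_b\mu(\alpha\cup\{a\mapsto b\})\quad\text{if $|\alpha|<\ell$ and $a\notin\dom\alpha$}.\label{eq:marg}
\end{gather}
Here $b$ ranges over the points of $V'$ with the color of $a$.
\end{definition}

Affine relaxations of this kind appear in \cite{BG,OC}. It is also well known that linear algebra can be encoded in the homology of $2$-complexes \cite{EP}. We need an encoding that is equivariant.

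\begin{proposition}\label{prop:complex}
There is a complex $\cK(\Sigma,x)$, with filtration functions taking values in $\{1,2\}$, whose FB diagram over $\F_p$ contains the bar $(1,4)$ if and only if $E(\Sigma,x)$ is solvable over $\F_p$. Given features that mark the allowed maps, a persistence layer of order $|x|+3(\ell+s)$ on $V'$ builds it.
\end{proposition}

A solution modulo $p$ is only a consistent family of signed local weights, and different primes may give unrelated solutions. Still, when $\Sigma$ is a coset, they can be assembled into an actual map. Call a group $\Gamma$ of color-preserving permutations \textbf{pairwise closed} if it contains every permutation $g$ with $g|_e\in\Gamma|_e$ for all pairs $e$.

\begin{resbox}
\begin{theorem}[Extension]\label{thm:ext}
Let $\Sigma=\sigma\Gamma$, where $\sigma:V\to V'$ is a bijection and $\Gamma$ is pairwise closed. Then $x$ extends to a member of $\Sigma$ if and only if $E(\Sigma,x)$ is solvable over $\F_p$ for every prime $p\le s$.
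\end{theorem}
\end{resbox}

The proof has two ingredients.

\subsection{Rounding at One Prime}

A \textbf{degree filtration} on a finite group $G$ is a chain of spaces $\cF_0\subseteq\cF_1\subseteq\cdots$ of functions $G\to\F_p$, starting with the constants and eventually containing all functions, with two properties. First, $\cF_a\cF_b\subseteq\cF_{a+b}$. Second, if $\varphi\in\cF_d$, then the function $(g,h)\mapsto\varphi(gh)$ lies in $\sum_{a+b=d}\cF_a\otimes\cF_b$. The example to keep in mind is weighted polynomial degree on a group of unitriangular matrices.

\begin{theorem}[Rounding]\label{thm:round}
Let $G$ have a degree filtration, and let $D$ be any integer such that $\cF_D$ separates the points of $G$. Let $X_1,\dots,X_N$ be cosets of subgroups of $G$. Suppose a linear functional $\nu:\cF_D\to\F_p$ has $\nu(1)=1$ and, for each $i$, kills every function in $\cF_D$ that vanishes on $X_i$. Then $X_1\cap\dots\cap X_N\neq\emptyset$.
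\end{theorem}

The required degree does not depend on the number of cosets. The proof corrects $\nu$ one degree at a time until it is evaluation at a group element. It works in the graded group algebra, in the tradition of Jennings and Quillen \cite{Jennings,Quillen}. Related statements for $\mathbb Z/p^2$ and the dihedral group of order eight are due to Barto, Hadek and Zhuk \cite{BHZ}.

\subsection{Extension to All Permutation Groups}

To use Theorem~\ref{thm:round}, we push a solution of $E(\Sigma,x)$ forward to a $p$-group. A suitable homomorphism rarely exists, but a weaker kind of map is enough.

\begin{definition}
A map $\rho:\Gamma\to\Gamma$ is \textbf{local} if $\rho(gK)\subseteq\rho(g)K$ for every $g\in\Gamma$ and every subnormal subgroup $K$ of $\Gamma$.
\end{definition}

\begin{proposition}\label{prop:retract}
Let $\Gamma$ be a group of color-preserving permutations of $V$. There are a solvable subgroup $\Gamma'$ and a local map $\rho:\Gamma\to\Gamma'$, equal to the identity on $\Gamma'$, such that:
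\begin{enumerate}
\item[(a)] If $x|_e\in\Gamma|_e$ for every pair $e\subseteq\dom x$, then some $\gamma\in\Gamma$ has $(\gamma x)|_e\in\Gamma'|_e$ for all these pairs.
\item[(b)] For each $a\in V$ there are a set $B(a)$ in the orbit $\Gamma a$ and a subnormal subgroup $K(a)$ of $\Gamma$ that fixes $a$ and contains the pointwise stabilizer of $B(a)$, with
\[|B(a)|\cdot|\Gamma'a|\le 9s\log^2s.\]
\end{enumerate}
\end{proposition}

For a local map $\pi$, the point $\pi(g)(a)$ can be read from $g|_{B(a)}$. The degree needed for rounding is governed by the orbit size $|\Gamma'a|$. Part (b) says that these two costs are never large together: a large $B(a)$ comes from a large alternating section, and that is where $\Gamma'$ has small orbits.

\section{Algorithm Design}\label{sec:alg}

Algorithm~\ref{alg} tests an input $X$ against a fixed target $Y$. It imposes the edges of $Y$ one pair of classes at a time, as in the tower-of-groups method \cite{Babai79,FHL}. Where that method stores generators, we store only the restrictions $R_e$ of the current coset to the pairs $e$. These are features of tuples of at most $2s$ vertices. We write $\cK(R,x)$ for the complex of Proposition~\ref{prop:complex} built with $R_e$ in place of $\Sigma|_e$.

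\begin{algorithm}[ht]
\caption{\textsc{ContractAndRefine}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} colored graph $X$; target $Y$ with classes of size at most $s$ and pairs $e_1,\dots,e_N$
\State Reject unless every color occurs equally often in $X$ and $Y$
\State $R_e\gets$ all color-preserving injections $e\to V(X)$, for each pair $e$
\For{$i=1,\dots,N$}
  \State $R'_e\gets\emptyset$ for each pair $e$
  \For{each pair $e$ and each map $x:e\cup e_i\to V(X)$ that is a partial isomorphism on $e_i$}
    \If{$\cK(R,x)$ has the bar $(1,4)$ over $\F_p$ for all primes $p\le s$} add $x|_e$ to $R'_e$
    \EndIf
  \EndFor
  \State $R\gets R'$
\EndFor
\State Accept if and only if $R_{e_1}\neq\emptyset$
\end{algorithmic}
\end{algorithm}

Each round needs restrictions to four classes and knows only restrictions to two. Theorem~\ref{thm:ext} closes this gap in every round, so the order does not grow with the number of rounds.

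\section{Relationship to Algebraic Isomorphism Tests}\label{sec:tests}

The invertible-map test \cite{DH,DGP} refines tuples by the simultaneous similarity type of definable matrices over prime fields. Cohomological WL \cite{OC} discards partial isomorphisms that do not extend to a consistent family of integer weights. Our argument applies to both.

\begin{theorem}\label{thm:tests}
For some $k=O(n^{2/3}\log^{4/3}n)$, any two non-isomorphic $n$-vertex graphs are distinguished by the $k$-variable invertible-map test over all primes, and also by cohomological $k$-WL. For maximum degree $d$, one may take $k=O(\sqrt{dn}\,\log^{3/2}n)$.
\end{theorem}

Thus the lower bounds of \cite{DGL,Gk} cannot be raised beyond $n^{2/3+o(1)}$. There is also a reason to vary the field. On the analogues over $\F_q$ of the graphs of \cite{CFI}, linear algebra in characteristic different from $q$ can be simulated by counting \cite{DGP}.

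\section{Conclusion}

Persistence layers lower the order needed to identify all graphs from $\Theta(n)$ to $\widetilde O(n^{2/3})$. This is a statement about expressivity. The complexes are built on tuples, they have $n^{O(k)}$ simplices at order $k$, and we make no claim that training finds them. The best exponent remains open. It would also be interesting to know whether using several small coefficient fields helps at the low orders used in practice.

\subsubsection*{Reproducibility Statement}
There are no experiments. Beyond textbook facts, Theorem~\ref{thm:main} uses a theorem of Milnor and Moore and a theorem of Liebeck, both stated in Appendix~\ref{app:ext}. The latter depends on the classification of finite simple groups.

\begin{thebibliography}{99}\small
\bibitem{AGGP} F. Abu Zaid, E. Gr\"adel, M. Grohe, W. Pakusa. Choiceless polynomial time on structures with small abelian colour classes. MFCS, 2014.
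\bibitem{Asch} M. Aschbacher. \emph{Finite Group Theory}, 2nd ed. Cambridge University Press, 2000.
\bibitem{Babai79} L. Babai. Monte-Carlo algorithms in graph isomorphism testing. Technical report, Universit\'e de Montr\'eal, 1979.
\bibitem{Babai16} L. Babai. Graph isomorphism in quasipolynomial time. STOC, 2016.
\bibitem{BR} R. Ballester, B. Rieck. On the expressivity of persistent homology in graph learning. Learning on Graphs, PMLR 269, 2025.
\bibitem{BHZ} L. Barto, M. Hadek, D. Zhuk. Toward a uniform algorithm and uniform reduction for constraint problems. Preprint, 2026.
\bibitem{BG} C. Berkholz, M. Grohe. Linear Diophantine equations, group CSPs, and graph isomorphism. SODA, 2017.
\bibitem{CFI} J. Cai, M. F\"urer, N. Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica} 12, 1992.
\bibitem{DGL} A. Dawar, E. Gr\"adel, M. Lichter. Limitations of the invertible-map equivalences. \emph{J. Logic Comput.}, 2023. arXiv:2109.07218.
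\bibitem{DGP} A. Dawar, E. Gr\"adel, W. Pakusa. Approximations of isomorphism and logics with linear-algebraic operators. ICALP, 2019. arXiv:1902.06648.
\bibitem{DGHL} A. Dawar, M. Grohe, B. Holm, B. Laubner. Logics with rank operators. LICS, 2009.
\bibitem{DH} A. Dawar, B. Holm. Pebble games with algebraic rules. \emph{Fundam. Inform.} 150, 2017.
\bibitem{EP} H. Edelsbrunner, S. Parsa. On the computational complexity of Betti numbers: reductions from matrix rank. SODA, 2014.
\bibitem{Eitan} Y. Eitan et al. Topological blindspots: understanding and extending topological deep learning through the lens of expressivity. ICLR, 2025.
\bibitem{FHL} M. Furst, J. Hopcroft, E. Luks. Polynomial-time algorithms for permutation groups. FOCS, 1980.
\bibitem{Gk} A. Gkantzounis. Cohomological $k$-equivalence does not capture graph isomorphism. arXiv:2611.26672, 2026.
\bibitem{Horn} M. Horn et al. Topological graph neural networks. ICLR, 2022.
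\bibitem{Immonen} J. Immonen, A. Souza, V. Garg. Going beyond persistent homology using persistent homology. NeurIPS, 2023.
\bibitem{Jennings} S. Jennings. The structure of the group ring of a $p$-group over a modular field. \emph{Trans. AMS} 50, 1941.
\bibitem{JRG} M. Ji, I. Roy, V. Garg. Contraction and hourglass persistence for learning on graphs, simplices, and cells. ICLR, 2026. arXiv:2604.17548.
\bibitem{Lichter} M. Lichter. Separating rank logic from polynomial time. \emph{J. ACM} 70, 2023.
\bibitem{Liebeck} M. Liebeck. On minimal degrees and base sizes of primitive permutation groups. \emph{Arch. Math.} 43, 1984.
\bibitem{MM} J. Milnor, J. Moore. On the structure of Hopf algebras. \emph{Ann. of Math.} 81, 1965.
\bibitem{Morris} C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. AAAI, 2019.
\bibitem{OC} A. \'O Conghaile. Cohomology in constraint satisfaction and structure isomorphism. MFCS, 2022. arXiv:2206.15253.
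\bibitem{Quillen} D. Quillen. On the associated graded ring of a group ring. \emph{J. Algebra} 10, 1968.
\bibitem{SS} T. Schneider, P. Schweitzer. An upper bound on the Weisfeiler--Leman dimension. arXiv:2403.12581, 2024.
\bibitem{Wielandt} H. Wielandt. Eine Verallgemeinerung der invarianten Untergruppen. \emph{Math. Z.} 45, 1939.
\bibitem{Xu} K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.
\bibitem{ZKT} V. Zemlyachenko, N. Korneenko, R. Tyshkevich. Graph isomorphism problem. \emph{J. Soviet Math.} 29, 1985.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:main}}

Here we deduce Theorem~\ref{thm:main} from Theorem~\ref{thm:classes}, which is proved in Appendix~\ref{app:alg}.

\begin{proof}[Proof of Proposition~\ref{prop:split}]
Let $\chi$ be the stable $2$-dimensional WL coloring of $Y$ with $Z$ individualized. The color $\chi(u,v)$ determines the classes of $u$ and $v$, their adjacency, and $\chi(v,u)$. For any colors $c,c'$, it also determines the number of $w$ with $\chi(u,w)=c$ and $\chi(w,v)=c'$.

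A \emph{cell} of $u$ is a nonempty set $\{v:\chi(u,v)=c\}$. It lies in one class $C$, and we call it \emph{light} if its size is at most $|C|/2$. Let $L(u)$ be the union of the light cells of $u$. If $u$ lies in the class $C'$, the cell is light exactly when $c$ occupies at most half of $C'\times C$. So lightness is a property of the color $c$, and is shared by the reversed color.

Start with $Z=\emptyset$. While some $u$ has $|L(u)|>t$, add $u$ to $Z$ and recompute $\chi$. Each new class lies in an old cell of $u$. Hence $\sum_v\log|C(v)|$, where $C(v)$ is the class of $v$, drops by more than $t$. This sum lies between $0$ and $n\log n$. We therefore stop with $|Z|\le(n\log n)/t$ and $|L(u)|\le t$ for all $u$.

Let $R$ be a graph on $V(Y)$ of maximum degree at most $d$ whose edge relation is a union of colors. We claim that each component of $R$ meets each class $C$ in at most $2dt$ vertices. We may assume $|C|\ge2dt$. For any $u$, the set
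\[\bigcup_{w:\,uw\in R}\big(L(w)\cap C\big)\]
is a union of cells of $u$, by stability of $\chi$. It has at most $dt\le|C|/2$ elements, so it lies in $L(u)$. As $R$ is symmetric, $L(u)\cap C$ is the same for all $u$ in a component. Every $u\in C$ lies in $L(u)$. So the component has at most $t$ vertices in $C$, proving the claim.

Taking $R=Y$ gives (b). For (a), note that at most one color on $C'\times C$ is not light. Flip $C',C$ if such a color exists and consists of edges. All edges of the resulting graph $R$ have light colors, so $R$ has maximum degree at most $t$. Apply the claim with $d=t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $Z$ from Proposition~\ref{prop:split}. Let $Y^*$ be the recolored graph, flipped in case (a). Its components have color classes of size at most $s$, where $s=2t^2$ in case (a) and $s=2dt$ in case (b).

On input $X$, the network does the following for each tuple $\bar z$ of $|Z|$ vertices. It individualizes $\bar z$, runs the same WL rounds as were run on $Y$ with the same color names, and flips the same pairs of colors. Call the result $X^*$. It computes which vertices lie in a common component of $X^*$. This is message passing of order $|Z|+3$.

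For each vertex $w$ and each component $W$ of $Y^*$, it then tests whether the component of $w$ is isomorphic to $W$. By Theorem~\ref{thm:classes} and Remark~\ref{rmk:param}, this takes order $|Z|+1+O(s\log^2s)$. Counting all vertices, and those that pass each test, decides whether $X^*\cong Y^*$. The network accepts if this holds for some $\bar z$.

If $X\cong Y$, the image of $Z$ is such a tuple. Conversely, an isomorphism $Y^*\to X^*$ preserves colors, so it remains an isomorphism when the flips are undone.

In case (a), take $t=\lceil(n/\log n)^{1/3}\rceil$. In case (b), take $t=\lceil\sqrt{n/(d\log n)}\,\rceil$ if $d\le n/\log n$. For larger $d$, the first bound already implies the second.
\end{proof}

\section{Proofs for Section~\ref{sec:ext}}\label{app:ext}

\subsection{The Complex}

\begin{proof}[Proof of Proposition~\ref{prop:complex}]
Take a base vertex $*$. For each partial map $\alpha$ with $|\alpha|\le\ell$, add two vertices forming a three-edge loop $c_\alpha$ at $*$. For each instance $(\alpha,a)$ of (\ref{eq:marg}) and \emph{every} enumeration $b_1,\dots,b_m$ of the corresponding class of $V'$, attach a disk along the closed path
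\[c_\alpha^{-1}\,c_{\alpha\cup\{a\mapsto b_1\}}\cdots c_{\alpha\cup\{a\mapsto b_m\}}.\]
Using every enumeration avoids choosing an order on $V'$. To triangulate the disk, let $y_i$ be the vertices of the path, indexed cyclically. Add new vertices $z_i$ and $o$, and the triangles $y_iy_{i+1}z_i$, $y_{i+1}z_iz_{i+1}$ and $z_iz_{i+1}o$.

Set $f=1$ on $c_\emptyset$ and $f=2$ elsewhere. Set $g=1$ on $*$ and on the loops of the maps that are not allowed, and $g=2$ elsewhere. Exactly one bar is born at time $1$, and everything is dead at time $4$. At time $3$, the first homology is generated by the $[c_\alpha]$, subject to the relations (\ref{eq:marg}) and to $[c_\alpha]=0$ for $\alpha$ not allowed. The first bar is $(1,4)$ exactly when $[c_\emptyset]\ne0$ there. This holds exactly when some linear functional takes the value $1$ on $[c_\emptyset]$, and such a functional is a solution of $E(\Sigma,x)$.

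Fix an order on $V$. A partial map is then a label, namely its domain, together with a tuple in $V'$. So every vertex of the complex is a labeled tuple of length at most $\ell+s$. The simplices depend only on labels, colors and equalities between entries. The function $g$ depends in addition on which maps are allowed.
\end{proof}

\subsection{Rounding}

An element $u$ of a bialgebra is \emph{primitive} if $\Delta u=u\otimes1+1\otimes u$. We use the following result \cite[Proposition 4.20 and Theorem 6.11]{MM}. Our gradings carry no signs; doubling all degrees gives the conventions of that paper.

\medskip\noindent\textbf{Fact (Milnor--Moore).} \emph{Let $U$ be a finite-dimensional, nonnegatively graded, cocommutative bialgebra over $\F_p$ with $U_0=\F_p$. Suppose $\varphi^p=0$ for every $\varphi$ of positive degree in the dual algebra. Then $U$ is the restricted enveloping algebra of its space of primitives $\Prim U$. In particular, $U$ is generated by primitives, and $\dim U=p^{\dim\Prim U}$.}

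\begin{proof}[Proof of Theorem~\ref{thm:round}]
Let $A=\F_pG$, with $\Delta g=g\otimes g$. It is dual to the algebra of functions on $G$. Put $A^0=A$, let $A^d$ be the annihilator of $\cF_{d-1}$, and put $J^d=\sum_{a+b=d}A^a\otimes A^b$. The two axioms of a degree filtration dualize to
\[\Delta A^d\subseteq J^d,\qquad A^aA^b\subseteq A^{a+b}.\]
The \emph{mass} of an element is its sum of coefficients, and $A^1$ is the ideal of mass zero. Since $A^d=0$ for large $d$, an element of mass one is invertible, and its inverse is a polynomial in it.

The graded bialgebra $\bar A=\bigoplus_dA^d/A^{d+1}$ is dual to $\bigoplus_d\cF_d/\cF_{d-1}$. In the latter, $p$-th powers vanish in positive degree, because $\varphi^p=\varphi$ as functions. This passes to quotients. So the Fact applies to every graded sub-bialgebra of $\bar A$.

\medskip\noindent\textbf{Step 1: primitives come from group elements.}
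For a subgroup $H$, put $H_{[d]}=H\cap(1+A^d)$. Give $\F_pH$ the induced filtration. Then $\gr\F_pH$ is a graded sub-bialgebra of $\bar A$ of dimension $|H|$, so by the Fact it has exactly $|H|$ primitive elements. For $d\ge1$, the map $h\mapsto h-1$ embeds $H_{[d]}/H_{[d+1]}$ into its primitives of degree $d$. The orders of these quotients multiply to $|H|$. Hence all these embeddings are onto.

We deduce that
\begin{equation}\label{eq:member}
G\cap(\F_pH+A^{D+1})=H.
\end{equation}
Indeed, suppose $y$ lies in the left side and in $G_{[d]}$, with $1\le d\le D$. The class of $y-1$ in degree $d$ is a primitive of $\gr\F_pH$. So $h^{-1}y\in G_{[d+1]}$ for some $h\in H$. Repeating, we reach $G_{[D+1]}$, which is trivial because $\cF_D$ separates points.

\medskip\noindent\textbf{Step 2: the permitted corrections form a bialgebra.}
Write $X_i=g_iH_i$ and put $S_r=\bigcap_i(\F_pH_i+A^r)$. For $q\ge1$, let $U^q\subseteq\bar A$ be the graded space whose part of degree $d$ is the image of $A^d\cap S_{d+q}$.

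Take $b\in A^d\cap S_{d+q}$ and $b'\in A^{d'}\cap S_{d'+q}$. For each $i$, they are congruent modulo $A^{d+q}$ and $A^{d'+q}$ to elements of $\F_pH_i\cap A^d$ and $\F_pH_i\cap A^{d'}$. Hence $bb'\in S_{d+d'+q}$, and $U^q$ is a subalgebra.

We next claim:
\begin{quote}
$(*)$ If $\Theta\in J^d$ and $\Theta\in\F_pH_i\otimes\F_pH_i+J^{d+q}$ for all $i$, then the class $\bar\Theta\in J^d/J^{d+1}$ lies in $U^q\otimes U^q$.
\end{quote}
For $\varphi\in\cF_a$ with $a\le d$, the element $(1\otimes\varphi)\Theta$ lies in $A^{d-a}\cap S_{d-a+q}$. Its class is obtained by pairing the component of $\bar\Theta$ of bidegree $(d-a,a)$ with the class of $\varphi$. Since $\varphi$ is arbitrary, $\bar\Theta\in U^q\otimes\bar A$. By symmetry $\bar\Theta\in\bar A\otimes U^q$, which proves $(*)$. Taking $\Theta=\Delta b$ shows that $U^q$ is a sub-bialgebra.

\medskip\noindent\textbf{Step 3: correcting one degree at a time.}
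Let $\mathcal M$ be the set of elements of mass one in $\bigcap_i(\F_pX_i+A^{D+1})$. Extend the given functional to all functions on $G$. By duality, the hypothesis says that it lies in $\mathcal M$. Moreover, $\mathcal M$ is closed under right multiplication by elements of $S_{D+1}$ of mass one.

We show, for $d=1,\dots,D+1$, that there are $\nu\in\mathcal M$ and $g\in G$ with $g^{-1}\nu\in1+A^d$. For $d=1$, take $g=1$. Suppose $g^{-1}\nu=1+m$ with $m\in A^d$ and $d\le D$. Put
\[\Theta=(\nu\otimes\nu)^{-1}\Delta\nu-1\otimes1.\]
This expression does not change if $\nu$ is multiplied on the left by a group element. Computing it with $1+m$ gives $\Theta\in J^d$ and
\[\bar\Theta=\Delta\bar m-\bar m\otimes1-1\otimes\bar m.\]
Computing it with $g_i^{-1}\nu\in\F_pH_i+A^{D+1}$ gives $\Theta\in\F_pH_i\otimes\F_pH_i+J^{D+1}$. By $(*)$, we have $\bar\Theta\in U\otimes U$ for $U=U^{D+1-d}$.

Consequently, the algebra generated by $U$ and $\bar m$ is a graded sub-bialgebra. It agrees with $U$ below degree $d$, and by the Fact it is generated by primitives. So $\bar m$ is the sum of an element of $U$ and a primitive. By Step 1,
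\[m\equiv b+(h-1)\pmod{A^{d+1}}\qquad\text{for some }b\in A^d\cap S_{D+1}\text{ and }h\in G_{[d]}.\]
Then $\nu(1-b)\in\mathcal M$ and $(gh)^{-1}\nu(1-b)\in1+A^{d+1}$. This completes the induction.

For $d=D+1$ we obtain $g\in G$ with $g_i^{-1}g\in\F_pH_i+A^{D+1}$ for all $i$. By (\ref{eq:member}), $g$ lies in every $X_i$.
\end{proof}

\subsection{Local Retractions}

If $K$ is subnormal in $\Gamma$ and $S\le\Gamma$, then $K\cap S$ is subnormal in $S$. So a local map of $\Gamma$ with values in $S$, followed by a local map of $S$, is local.

\begin{lemma}\label{lem:hall}
Let $S$ be a finite solvable group, with a Sylow $p$-subgroup $P$ and a Hall $p'$-subgroup $Q$. The map $\theta:S\to P$ defined by $g\in Q\,\theta(g)$ is local.
\end{lemma}
\begin{proof}
Each element of $S$ is uniquely $qu$ with $q\in Q$ and $u\in P$. Let $K$ be subnormal, let $k\in K$, and put $K'=uKu^{-1}$. Hall subgroups meet subnormal subgroups in Hall subgroups. Hence $uku^{-1}=q'u'$ with $q'\in Q\cap K'$ and $u'\in P\cap K'$. Then $\theta(quk)=\theta(qq'u'u)=u'u\in uK$.
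\end{proof}

Nonabelian simple factors are removed by fixing a marking on each of them.

\begin{lemma}\label{lem:mark}
Each nonabelian finite simple group $T$ has a conjugacy class $\Omega(T)$ of tuples of subgroups that is invariant under $\Aut(T)$ and has nilpotent stabilizers in $T$. For $T=\Alt(m)$ with $m\ge7$, one may take the tuples of stabilizers of $m-2$ distinct points.
\end{lemma}
\begin{proof}
Consider the tuples whose conjugacy class is $\Aut(T)$-invariant. The empty tuple is one. Choose one whose stabilizer $R$ is smallest. By Sylow's theorem, appending a Sylow subgroup of $R$ keeps the class invariant. By minimality, every Sylow subgroup of $R$ is normal, so $R$ is nilpotent. For the last statement, $\Aut(\Alt(m))=\Sym(m)$, and $\Alt(m)$ is sharply $(m-2)$-transitive.
\end{proof}

Fix $\Omega(T)$ once for each isomorphism type, using the stated choice for alternating groups. Its members are the \emph{markings} of $T$.

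A \emph{base} of a permutation group is a set with trivial pointwise stabilizer. Every permutation group $H$ has a base of size at most $\log|H|$. We also need the following \cite{Liebeck}.

\medskip\noindent\textbf{Fact (Liebeck).} \emph{A primitive permutation group $H$ of degree $M\ge2$ either has a base of size at most $9\log M$, or satisfies $\Alt(m)^r\le H\le\Sym(m)\wr\Sym(r)$ in the product action on $r$-tuples of $c$-subsets of an $m$-set, with $M=\binom mc^r$.}

\begin{proof}[Proof of Proposition~\ref{prop:retract}]
Fix a chief series $\Gamma=N_0\ge N_1\ge\dots\ge N_z=1$. Each nonabelian $N_i/N_{i+1}$ is a direct product of simple groups $T$. The group $\Gamma$ acts by conjugation on $\Omega_i=\prod_T\Omega(T)$. Choose a point $\omega_i\in\Omega_i$.

Let $\Gamma^i$ be the common stabilizer of the points $\omega_j$ with $j<i$, and put $\Gamma'=\Gamma^z$. Note that $N_i\le\Gamma^i$. Each quotient $(\Gamma'\cap N_i)/(\Gamma'\cap N_{i+1})$ is abelian or embeds in a product of nilpotent stabilizers. So $\Gamma'$ is solvable.

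\medskip\noindent\textbf{Step 1: the retraction.}
It suffices to retract $\Gamma^i$ locally onto $\Gamma^{i+1}$ when $N_i/N_{i+1}$ is nonabelian, and then compose. We work inside $\Gamma^i$ and write $\omega=\omega_i$. A subnormal subgroup $K$ \emph{covers} a simple factor $T$ if its image modulo $N_{i+1}$ contains $T$. We use two classical observations that go back to Wielandt \cite{Wielandt}.

First, if $K$ does not cover $T$, then its image centralizes $T$ \cite[(31.4)]{Asch}. Thus $K$ does not change the $T$-coordinate of any point of $\Omega_i$.

Second, if $K$ and $K'$ cover $T$, so does $K\cap K'$. To see this, take subnormal chains $(K_a)$ and $(K'_b)$ descending from $\Gamma^i$ to $K$ and $K'$. The group $K_a\cap K'_b$ contains $[K_{a-1}\cap K'_b,\,K_a\cap K'_{b-1}]$. As $T=[T,T]$, induction on $a+b$ shows that it covers $T$.

Hence there is a smallest subnormal subgroup $W_T$ covering $T$. It lies in the preimage of $T$, so its image is exactly $T$. By uniqueness it is normal in $N_i$. For each marking $\xi$ of $T$, choose $\tau_T(\xi)\in W_T$ sending $\omega_T$ to $\xi$, with $\tau_T(\omega_T)=1$. For $\eta\in\Omega_i$, put $\tau(\eta)=\prod_T\tau_T(\eta_T)$, in a fixed order. Then $\tau(\eta)\omega=\eta$. Moreover, for subnormal $K$,
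\begin{equation}\label{eq:tau}
\text{if $\eta,\eta'$ agree at every $T$ not covered by $K$, then }\tau(\eta')\in K\tau(\eta).
\end{equation}
Indeed, the two products are congruent modulo the group generated by the $W_T$ for which $K$ covers $T$. That group is normal in $N_i$ and lies in $K$.

Define $\rho_i(g)=\tau(g\omega)^{-1}g$. This element fixes $\omega$, and it equals $g$ if $g$ fixes $\omega$. Let $h\in gK=K'g$, where $K'=gKg^{-1}$. Then $h\omega$ and $g\omega$ agree at every $T$ not covered by $K'$. By (\ref{eq:tau}),
\[\rho_i(h)\in\tau(g\omega)^{-1}K'g=\rho_i(g)K.\]
So $\rho_i$ is local.

\medskip\noindent\textbf{Step 2: part (a).}
Again it suffices to pass from $\Gamma^i$ to $\Gamma^{i+1}$. Suppose $x|_e\in\Gamma^i|_e$ for all pairs $e\subseteq\dom x$. For a class $C\subseteq\dom x$, let $K_C$ be the kernel of $\Gamma^i$ on $C$.

We define $\eta\in\Omega_i$. If some $K_C$ does not cover $T$, put $\eta_T=(g\omega)_T$ for any $g\in\Gamma^i$ extending $x|_C$. By the first observation, this does not depend on $g$. It does not depend on $C$ either, because any two classes have a common extension. If every $K_C$ covers $T$, put $\eta_T=\omega_T$.

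Let $g\in\Gamma^i$ extend $x$ on $e=C\cup C'$. By the second observation, $g\omega$ and $\eta$ agree at every $T$ not covered by $K_C\cap K_{C'}$. By (\ref{eq:tau}), $\tau(g\omega)$ and $\tau(\eta)$ agree on $e$. So $\rho_i(g)\in\Gamma^{i+1}$ extends $\tau(\eta)^{-1}x$ on $e$. The element $\tau(\eta)^{-1}$ does not depend on $e$, as required.

\medskip\noindent\textbf{Step 3: inherited markings.}
Let $K$ be subnormal in $\Gamma$, with a nonabelian simple quotient $K/L$. The image of $K\cap N_i$ in $K/L$ is normal, so it is everything or trivial. Let $i$ be the last index for which it is everything. Then $(K\cap N_i)/(K\cap N_{i+1})$ maps onto $K/L$. It is also subnormal in $N_i/N_{i+1}$, so it is a product of some of the simple factors $T$. Exactly one of them maps isomorphically onto $K/L$. Transport its chosen marking to $K/L$. This construction involves no further choices. So conjugation by $\gamma\in\Gamma'$ carries the marking of $K/L$ to the marking of $\gamma K\gamma^{-1}/\gamma L\gamma^{-1}$.

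\medskip\noindent\textbf{Step 4: part (b).}
Choose a maximal chain of blocks $\Gamma a=O_0\supset O_1\supset\dots\supset O_h=\{a\}$. Let $G_j$ be the setwise stabilizer of $O_j$ in $\Gamma$. The group $G_{j-1}$ induces a primitive group $H_j$ on the $M_j$ translates of $O_j$ inside $O_{j-1}$, and $\prod_jM_j\le s$.

Put $K_0=\Gamma$, and let $K_j$ be the kernel of $K_{j-1}\to H_j$. Inductively, $K_j$ lies in $G_j$ and is normal in $G_{j-1}$, hence also in $G_j$. Set $K(a)=K_h$. It is subnormal and fixes $a$.

If $K_j=K_{j-1}$, put $b_j=0$. Otherwise choose a smallest base of $H_j$, of size $b_j$, and place one point from each of its blocks in $B(a)$. By induction on $j$, an element that fixes $B(a)$ pointwise lies in every $K_j$. Put $o_j=[\Gamma'\cap G_{j-1}:\Gamma'\cap G_j]\le M_j$, so that $|\Gamma'a|=\prod_jo_j$. We claim that
\begin{equation}\label{eq:level}
b_jo_j\le9M_j\log^2M_j.
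\end{equation}

This is clear if $b_j\le9\log M_j$. Otherwise the second case of Liebeck's theorem holds. Then $M_j\ge m^r$, so $r\le\log M_j$ and
\[b_j\le\log|H_j|\le rm\log m+r\log r\le(m+r)\log M_j.\]
If $m\le\max(6,2r)$, this is at most $7\log^2M_j$, and (\ref{eq:level}) follows.

Suppose $m>\max(6,2r)$. By primitivity, $H_j$ permutes the $r$ coordinates transitively. So $\Alt(m)^r$ is its unique minimal normal subgroup, and lies in the nontrivial normal subgroup $K_{j-1}/K_j$. By Step 3, each of its $r$ factors inherits a marking, and $\Gamma'\cap G_{j-1}$ permutes these markings. Number each of the $r$ underlying $m$-sets so that the marked points are $1,\dots,m-2$, in order. The image of $\Gamma'\cap G_{j-1}$ in $H_j$ then lies in $\Sym(\{m-1,m\})\wr\Sym(r)$. Hence $o_j\le(2r)^r\le2rm^{r-1}$, and
\[b_jo_j\le2m\log M_j\cdot2rm^{r-1}\le4M_j\log^2M_j.\]
This proves (\ref{eq:level}). Finally,
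\[|B(a)|\cdot|\Gamma'a|\le\sum_jb_jo_j\prod_{l\ne j}M_l\le9s\sum_j\log^2M_j\le9s\log^2s.\qedhere\]
\end{proof}

\subsection{The Extension Theorem}

Identify $V'$ with $V$ through $\sigma$, so that $\Sigma=\Gamma$. Write $[\alpha]$ for the function of $g$ that is $1$ if $g$ extends $\alpha$, and $0$ otherwise. A function has \emph{width} at most $d$ if it is a linear combination of functions $[\alpha]$ with $|\alpha|\le d$. The width of a product is at most the sum of the widths.

\begin{lemma}\label{lem:ident}
Let $\mu$ solve $E(\Gamma,x)$. Partition $V$ into sets $W$ of size at most $2s$. For each $W$, let $\cX_W$ be a nonempty set of maps on $W$ that contains every allowed map with domain $W$. If $\sum_{|\alpha|\le D}c_\alpha[\alpha]$ vanishes on $\prod_W\cX_W$, then $\sum c_\alpha\mu(\alpha)=0$.
\end{lemma}
\begin{proof}
Suppose $\sum c_\beta[\beta]$ vanishes on $\cX_W$, where all $\beta$ have domain in $W$. Let $\alpha$ have size at most $D$ and domain disjoint from $W$. Since $D+2s=\ell$, repeated use of (\ref{eq:marg}) gives
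\begin{equation}\label{eq:one}
\sum_\beta c_\beta\,\mu(\alpha\cup\beta)=\sum_{y\in\cX_W}\mu(\alpha\cup y)\sum_\beta c_\beta[\beta](y)=0.
\end{equation}
For each $W$, choose a basis of the functions on $\cX_W$ greedily from the $[\beta]$, in order of increasing size. Each $[\beta]$ is then a combination of basis members of size at most $|\beta|$.

Rewrite the given sum in these bases, one $W$ at a time. Sizes never increase, so by (\ref{eq:one}) the value under $\mu$ does not change. At the end, the sum is a combination of products of basis members. These are linearly independent on $\prod_W\cX_W$, so all the coefficients are zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
If $g\in\Gamma$ extends $x$, then $\mu(\alpha)=[\alpha](g)$ is a solution over every field.

Conversely, suppose there are solutions for all $p\le s$. For a pair $e\subseteq\dom x$, the values of a solution on the maps with domain $e$ sum to $1$. So one of these maps is allowed, which means $x|_e\in\Gamma|_e$.

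Take $\Gamma'$, $\rho$ and $\gamma$ from Proposition~\ref{prop:retract}. Replace $x$ by $\gamma x$, and each solution $\mu$ by $\alpha\mapsto\mu(\gamma^{-1}\alpha)$. We may thus assume $x|_C\in\Gamma'|_C$ for every class $C\subseteq\dom x$. Put
\[S=\Gamma\cap\prod_C\Gamma'|_C.\]
This group is solvable, contains $\Gamma'$, and has the same orbits as $\Gamma'$.

\medskip\noindent\textbf{Step 1: passing to a $p$-group.}
Fix a prime $p\le s$ and a solution $\mu$ over $\F_p$. Take $P,Q\le S$ and $\theta$ as in Lemma~\ref{lem:hall}. The map $\pi=\theta\rho:\Gamma\to P$ is local. The kernel of $\Gamma$ on a class $C$ is normal, so $\pi$ induces a map $\pi_C:\Gamma|_C\to P|_C$. Put
\[\cX=\prod_C\Gamma|_C,\qquad G=\prod_CP|_C,\qquad\Pi=\prod_C\pi_C:\cX\to G.\]
By Proposition~\ref{prop:retract}(b) and locality, $\Pi(y)(a)$ depends only on $y|_{B(a)}$. Since $\rho$ fixes $\Gamma'$, we also have
\begin{equation}\label{eq:Q}
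x|_C\in Q|_C\cdot\pi_C(x|_C)\qquad\text{for every class }C\subseteq\dom x.
\end{equation}

\medskip\noindent\textbf{Step 2: a degree filtration.}
Let $O$ be an orbit of $G$ with $|O|\ge2$, and put $w_O=\max_{a\in O}|B(a)|$. Then $w_O\ge1$, since $B(a)$ can be empty only if $\Gamma$ fixes $a$. Also $w_O|O|\le D$, since $O$ lies in an orbit of $\Gamma'$.

As $G$ is a $p$-group, it acts on $\F_p^O$ by upper unitriangular matrices in some basis. Give the matrix entry $y^O_{ij}$, for $i<j$, the weight $w_O(j-i)$. Let $\cF_d$ be spanned by the products of entries, over all orbits, of total weight at most $d$. The identity $y_{ij}(gh)=\sum_{i\le l\le j}y_{il}(g)y_{lj}(h)$ respects weights. The entries lie in $\cF_D$ and separate the points of $G$, so they generate all functions. Thus this is a degree filtration to which Theorem~\ref{thm:round} applies.

Each $y^O_{ij}$ is a linear combination of the functions $[a\mapsto b]$ with $a,b\in O$. So $y^O_{ij}\circ\Pi$ has width at most $w_O$, which is at most the weight of $y^O_{ij}$. Hence $\varphi\circ\Pi$ has width at most $D$ for every $\varphi\in\cF_D$.

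\medskip\noindent\textbf{Step 3: rounding.}
By Lemma~\ref{lem:ident}, $\mu$ defines a linear functional on the functions of width at most $D$ on $\cX$. Put $\nu(\varphi)=\mu(\varphi\circ\Pi)$, so that $\nu(1)=1$. Consider the following cosets in $G$:
\[\{g:g|_e\in P|_e\}\ \text{ for each pair }e,\qquad\{g:g|_C=\pi_C(x|_C)\}\ \text{ for each class }C\subseteq\dom x.\]
The map $\Pi$ sends $\Gamma|_e\times\prod_{C\not\subseteq e}\Gamma|_C$ into the first. It sends $\{x|_C\}\times\prod_{C'\ne C}\Gamma|_{C'}$ into the second. Lemma~\ref{lem:ident} applies to both products. So $\nu$ kills every $\varphi\in\cF_D$ that vanishes on one of these cosets.

Theorem~\ref{thm:round} now gives an element $u_p$ in all the cosets. Since $\Gamma$ is pairwise closed, $u_p\in\Gamma$, and hence $u_p\in S$. Writing $Q_p$ for $Q$, equation (\ref{eq:Q}) says that $x|_C\in(Q_pu_p)|_C$ for every class $C\subseteq\dom x$.

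\medskip\noindent\textbf{Step 4: combining the primes.}
Every prime dividing $|S|$ is at most $s$. The map $S\to\prod_{p\le s}Q_p\backslash S$ is injective, because $\bigcap_pQ_p=1$. Both sides have $|S|$ elements, so it is onto. Choose $g\in\bigcap_pQ_pu_p$.

For a class $C\subseteq\dom x$, the permutation $x|_C\,(g|_C)^{-1}$ lies in $Q_p|_C$ for every $p\le s$. Its order is therefore prime to every $p\le s$. As $|C|\le s$, it is the identity. So $g\in\Gamma$ extends $x$.
\end{proof}

\section{Proofs for Section~\ref{sec:alg}}\label{app:alg}

\begin{proof}[Proof of Theorem~\ref{thm:classes}]
Suppose the color counts agree. Let $\Sigma_i$ be the set of color-preserving bijections $V(Y)\to V(X)$ that are partial isomorphisms on each of $e_1,\dots,e_i$. Let $\Gamma_i$ be the same set for $X=Y$. Then $\Gamma_i$ is a pairwise closed group, and $\Sigma_i$ is empty or of the form $\sigma\Gamma_i$.

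We claim that $R_e=\Sigma_i|_e$ after round $i$. This holds for $i=0$. Assume it for $i-1$. By Proposition~\ref{prop:complex} and Theorem~\ref{thm:ext}, a map $x$ passes the test in round $i$ exactly when it extends to a member of $\Sigma_{i-1}$. This is also true if $\Sigma_{i-1}=\emptyset$, since then the empty map is not allowed. As $x$ is defined on $e_i$, an extension lies in $\Sigma_i$ exactly when $x$ is a partial isomorphism on $e_i$. The claim follows. The set $\Sigma_N$ consists of all isomorphisms, so the algorithm is correct.

To implement it, order $V(Y)$. A partial map with a given domain is then a tuple in $X$, and we use a separate feature coordinate for each domain. The maps $x$ have at most $4s$ entries. To decide whether $\alpha$ is allowed, we compare it with $x$ and, for each pair $e$, quantify over a member of $R_e$. This is message passing of order $4s+\ell+2s$. The persistence layers have order $4s+3(\ell+s)$. Forming $R'_e$ is another existential quantification. The order is therefore $O(s\log^2s)$.
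\end{proof}

\section{Proofs for Section~\ref{sec:tests}}

\begin{proof}[Proof of Theorem~\ref{thm:tests}]
Let the two graphs be $X$ and $Y$. Take $Z$, $s$ and $Y^*$ as in the proof of Theorem~\ref{thm:main}.

\medskip\noindent\textbf{The invertible-map test.}
Graphs that the $k$-variable test does not distinguish satisfy the same sentences of the infinitary $k$-variable logic with linear-algebraic quantifiers \cite{DGP}. These quantifiers evaluate any function of a tuple of definable square $0/1$ matrices over $\F_p$ that is invariant under simultaneous similarity. It suffices to express our procedure with $O(|Z|+\ell)$ variables.

Counting is the rank of a diagonal matrix, so message passing is expressible. The only other operation is deciding whether $E(\Sigma,x)$ is solvable. This compares the rank of its coefficient matrix with the rank of its augmented matrix. Their rows and columns are labeled tuples of length at most $\ell$. Pad all tuples to length $\ell$ with unused coordinates. This only repeats rows and columns, so the ranks do not change. Each pair of labels now gives a square block, which is a difference of two definable $0/1$ matrices. The rank of the whole matrix is invariant under simultaneous similarity of these matrices, as required.

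\medskip\noindent\textbf{Cohomological WL.}
If the test of order $k$ accepts $(Y,X)$, there is a nonempty family $\mathcal S$ of partial isomorphisms of size at most $k$ with the following properties \cite[Section 4]{OC}.
\begin{itemize}
\item It is closed under restriction. For each $\zeta\in\mathcal S$ with $|\zeta|<k$, some bijection $\beta:V(Y)\to V(X)$ has $\zeta\cup\{y\mapsto\beta(y)\}\in\mathcal S$ for all $y$.
\item For each $\xi\in\mathcal S$ there are formal integer combinations $r_U$ of members of $\mathcal S$ with domain $U$, for all $|U|\le k$, that are compatible with restriction and have $r_{\dom\xi}=\xi$.
\end{itemize}
Take $k=|Z|+4s+\ell+4$. Choose $\zeta\in\mathcal S$ with domain $Z$, and let $\beta$ be its bijection. Form $X^*$ using the tuple $\zeta(Z)$. The first property makes $\mathcal S$ a winning strategy in the bijective pebble game. So the extensions of $\zeta$ in $\mathcal S$ preserve everything definable in counting logic with three variables and the individualized vertices. This includes the refined colors, the flipped edges, the relation of lying in a common component, and the color counts in a component.

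Fix $y\in V(Y)$. Let $W$ and $W'$ be the components of $y$ in $Y^*$ and of $\beta(y)$ in $X^*$. Call a partial map from $W$ to $W'$ \emph{good} if its union with $\zeta\cup\{y\mapsto\beta(y)\}$ lies in $\mathcal S$. Define $\Sigma_i$ for $W,W'$ as in Appendix~\ref{app:alg}. We show by induction that every good map whose domain is a pair $e$ lies in $\Sigma_i|_e$. This is clear for $i=0$.

For the step, extend the map to a good map $x$ on $e\cup e_i$. Apply the second property to $\xi=\zeta\cup\{y\mapsto\beta(y)\}\cup x$. Let $\mu(\alpha)$ be the coefficient of $\xi\cup\alpha$ in $r_{\dom\xi\cup\dom\alpha}$, or zero if this union is not in $\mathcal S$. Compatibility gives $\mu(\emptyset)=1$ and (\ref{eq:marg}). If $\mu(\alpha)\ne0$, then $\alpha$ is good and agrees with $x$. Its restriction to any pair extends to a good map on that pair, so $\alpha$ is allowed by the induction hypothesis.

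Thus $E(\Sigma_{i-1},x)$ is solvable over $\mathbb Z$, and hence over every $\F_p$. By Theorem~\ref{thm:ext}, $x$ extends to a member of $\Sigma_{i-1}$. That member lies in $\Sigma_i$, because $x$ is a partial isomorphism. This completes the induction.

Good maps exist on every pair, so $W\cong W'$. Therefore the bijection $\beta$ preserves the isomorphism type of the component of each vertex. It follows that $X^*\cong Y^*$, and so $X\cong Y$.
\end{proof}

\end{document}
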